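# A sharp maturity horizon for the deep parametric PDE method with time-dependent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how far approximation rates of neural networks can control the error of the deep parametric PDE method. We consider basket calls in the Black-Scholes model with a smooth time-dependent factor in the covariance. The loss is integrated exactly and has no boundary term. The networks use the hyperbolic tangent, have unrestricted weights, and have a depth between four and their width. The best-approximation error and the optimal loss then decay faster than any power of the width. If the states are sampled from a Gaussian law with $T_0$ times the covariance of the model, minimisers converge locally at this speed as long as the time integral of the factor is below $2T_0$. The constant 2 is sharp. For suitable factors, arbitrarily close to a constant, every sequence of minimisers or near-minimisers blows up at this horizon and loses its gamma beyond it. For uniform sampling on a box, the horizon is zero.

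**Keywords** Deep parametric PDE method · DNN expression rates · Lower bounds · Uncertainty principle · Option pricing

## 1 Introduction

Glau and Wunderlich (2023) prove a dimension-independent approximation rate for tanh networks, with the aim of explaining the accuracy of the deep parametric PDE method. In their Sect. 3.4 they name two obstacles to this aim: the loss contains second derivatives, and option prices lack the required regularity. In this article, we remove both obstacles for basket calls and identify the maturity up to which the resulting rates carry over to the method.

This maturity is determined by the tails of the law from which the states are sampled. Let the covariance be $a(\tau)\Sigma$, where $a$ is a smooth positive function of the time to maturity, and let the states be Gaussian with covariance $T_0\Sigma$. The *horizon* $\tau_*$ is given by
$$\int_0^{\tau_*}a(\tau)\,d\tau=2T_0 .$$
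For the exactly integrated loss and tanh networks with unrestricted weights and depth $4\le L\le w$, we show the following as the width $w$ grows.

- For every $a$, the price can be approximated faster than any power of $w$, both in $L^2$ and in the loss (Theorem 1).
- For every $a$, minimisers of the loss converge locally at this speed before the horizon (Theorem 2).
- If the horizon lies inside the time interval, a perturbation of $a$ that is arbitrarily small in $C^\infty$ makes *every* sequence of minimisers fail. The error tends to infinity at the horizon, and beyond it the computed gamma tends to zero. Along a subsequence of widths, this happens for generic $a$ (Theorem 3).

The third statement needs neither a failure of the optimiser nor a quadrature error. With Gaussian sampling the loss covers the whole space, so no boundary data are missing either. The uniform sampling of Glau and Wunderlich (2023) corresponds to $T_0=0$.

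The cause of the failure is that a wrong solution can be cheaper to represent. To follow the price, a network has to store the function $a$. A network with vanishing gamma does not need to know $a$. Beyond the horizon, the price can be steered to zero at almost no cost in the loss, and the minimisation then prefers networks without gamma.

The divergence of minimisers is proved for time-dependent factors only. For $a\equiv1$ we prove that the loss does not control the error beyond the horizon, but we do not decide which solution the minimisers select.

### 1.1 Literature review

The method was introduced in Glau and Wunderlich (2022), following Sirignano and Spiliopoulos (2018). Its error estimate is proved there for a loss with a boundary residual; see also De Ryck and Mishra (2022). This residual is omitted in the experiments and in the loss of Glau and Wunderlich (2023). Our results concern the latter loss and do not contradict the estimate with boundary residual.

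Approximation rates for smooth activation functions go back to Mhaskar (1996). Rates in Sobolev norms and at constant depth are given in De Ryck et al. (2021) and Liu et al. (2026). Elbrächter et al. (2022) obtain arbitrary algebraic rates for ReLU approximations of certain option prices. To treat the kink of the payoff, we use the smoothing technique of Bayer et al. (2018).

The closest negative result is that of Wang et al. (2024), who show that a vanishing residual on a compact domain does not control the error of a parabolic Cauchy problem. Wang et al. (2022) prove instability of the $L^2$ loss for Hamilton-Jacobi-Bellman equations. Doumèche et al. (2023) and Langer (2026) treat failures caused by finitely many collocation points, and Zuazua (2026) treats infima that are not attained. We are not aware of an earlier sharp horizon for a residual loss, or of a proof that all near-minimisers over a given architecture select a wrong solution beyond it.

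Steering the heat equation to zero is classical (Fattorini & Russell, 1971; Jones, 1977). Our threshold is the one in the uncertainty principle of Hardy (1933), whose parabolic form is studied in Escauriaza et al. (2016). Lemma 4 is a quantitative dual version of this principle, obtained with a Carleman-type weight in Cauchy's formula (Aizenberg, 1993). Lower bounds through the VC dimension are also a known technique, see, e.g., Yarotsky (2017). We apply it to the coefficient that a network implies through the equation.

### 1.2 Structure of the article

Sect. 2 fixes the model and the loss. In Sect. 3, we construct networks for the price and for a spurious solution. Sect. 4 contains the convergence and divergence results, and Sect. 5 concludes.

## 2 The deep parametric PDE method with a general sampling law

Let the parameter set $\mathcal P$ be a compact box with normalised Lebesgue measure, or a single point. The rate $r(\mu)$ and the positive definite matrix $\Sigma(\mu)\in\mathbb R^{d\times d}$ depend smoothly on $\mu\in\mathcal P$. We usually suppress $\mu$. With $b=-\frac12(\Sigma_{11},\dots,\Sigma_{dd})$ and $\mathbf 1=(1,\dots,1)$, we set
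$$
\Gamma=\frac12\sum_{i,j}\Sigma_{ij}\partial_{x_ix_j}+b\cdot\nabla,\qquad
D=\partial_\tau+r-r\,\mathbf 1\cdot\nabla,\qquad
\mathcal R_a=D-a(\tau)\Gamma .
$$
In the asset prices $s_i=e^{x_i}$ we have $\Gamma=\frac12\sum\Sigma_{ij}s_is_j\partial_{s_is_j}$, so we call $\Gamma v$ the gamma of $v$. The factor $a\in C^\infty([0,T])$ is positive, and $A(\tau)=\int_0^\tau a$. The choice $a\equiv1$ gives the model of Glau and Wunderlich (2023).

The payoff is $g=\phi_+$, where $\phi(x)=\frac1d\sum_i e^{x_i}-K$ and $K>0$. With $Z\sim N(0,\Sigma)$, the function
$$U(t,y)=\mathbb E\,g(y+tb+\sqrt t\,Z)$$
solves $\partial_tU=\Gamma U$. The transformation
$$(\mathcal TV)(\tau,x)=e^{-r\tau}V(A(\tau),x+r\tau\mathbf 1)$$
maps solutions of this equation to solutions of $\mathcal R_av=0$, and the option price is $u=\mathcal TU$.

Since $\Gamma\phi=0$, the distribution $\Gamma g$ is a positive measure whose support is the at-the-money surface $\{\phi=0\}$. Convolution with the Gaussian kernel gives
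$$\Gamma u>0\quad\text{for }\tau>0.\tag{1}$$

The states are sampled from probability densities $\rho_\mu$. We assume that there is $T_0\ge0$ such that the following holds uniformly in $\mu$.

- **(S1)** We have $\int e^{c|x|^2}\rho_\mu\,dx\le C$ for some $c>0$. Moreover, there is a smooth $\nu:\mathcal P\to\mathbb R^d$ with $\nu^\top\Sigma\nu=1$ such that $\int e^{(\nu\cdot x)^2/(2s)}\rho_\mu\,dx\le C_s$ for all $s>T_0$.
- **(S2)** If $T_0>0$, then $\rho_\mu(x)\ge c_se^{-x^\top\Sigma^{-1}x/(2s)}$ for all $0<s<T_0$, and we set $\Omega=\mathbb R^d$. If $T_0=0$, then $\rho_\mu$ has a positive lower bound on each compact subset of a non-empty open set $\Omega$.

The uniform law on a box $\Omega$ satisfies this with $T_0=0$. The law $N(x_0,T_0\Sigma(\mu))$ satisfies it with the given $T_0>0$. For a single parameter, every non-degenerate law $N(x_0,S)$ is covered, with $T_0$ the smallest eigenvalue of $\Sigma^{-1}S$.

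Writing $\|f\|_\rho^2=\int_{\mathcal P}\int|f|^2\rho_\mu\,dx\,d\mu$, the loss is
$$
\mathcal J_a(v)=\frac1T\int_0^T\|\mathcal R_av(\tau)\|_\rho^2\,d\tau+\|v(0)-g\|_\rho^2 .
$$
The horizon $\tau_*$ is the solution of $A(\tau_*)=2T_0$. If there is none, we set $\tau_*=T$.

Let $\mathcal N(L,w)$ be the set of dense tanh networks with $L$ hidden layers of width $w$, inputs $(\tau,x,\mu)$ and an affine scalar output. We write $\mathcal E_a(L,w)$ for the infimum of $\mathcal J_a$ over this set. As it need not be attained, we call a sequence $v_w\in\mathcal N(L_w,w)$ with $4\le L_w\le w$ *quasi-optimal* if, for some $\vartheta\in(0,1]$ and all large $w$,
$$\mathcal J_a(v_w)\le\big(\mathcal E_a(L_w,w)+e^{-w}\big)^\vartheta .\tag{2}$$
Such sequences always exist, and they include all sequences of exact minimisers.

Generic constants $c,C>0$ may depend on the fixed data, including $d$, but not on $n$, $w$, $L$ or $\mu$.

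## 3 Function approximation by neural networks

We first describe a class of functions that four hidden layers approximate rapidly. We then show that it contains good approximations of the price and of a spurious solution.

### 3.1 Deep neural networks

**Lemma 1** *Let $B\subset\mathbb R^N$ be a compact box and $k\ge3$. For $f\in C^k(B)$ and $w\ge1$, there is a tanh network $\hat f$ with one hidden layer of width $w$ such that*
$$\|f-\hat f\|_{C^2(B)}\le C_{k,B}\,w^{-(k-2)/N}\|f\|_{C^k(B)} .$$

*Proof* This is the argument of Mhaskar (1996). By the simultaneous Jackson theorem (Bagby et al., 2002), some polynomial of degree at most $m$ is within $Cm^{2-k}\|f\|_{C^k}$ of $f$ in $C^2(B)$.

Choose a point $c_0$ at which no derivative of $\tanh$ vanishes. Divided differences in $\mathbf j$ of the $(m+1)^N$ neurons $p\mapsto\tanh(c_0+h\,\mathbf j\cdot p)$, $\mathbf j\in\{0,\dots,m\}^N$, converge in $C^2(B)$ to $\tanh^{(|\alpha|)}(c_0)\,p^\alpha$ as $h\to0$, for each $|\alpha|\le m$. Hence the polynomial is a limit of networks of width $(m+1)^N$. □

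Let $\mathcal D=[0,T]\times\mathbb R^d\times\mathcal P$. We call a family of smooth functions $f_{n,j}$, $0\le j\le n$, on $\mathcal D$ or on $\mathcal D\times[-1,1]^2$ *regular* if it vanishes for $|x|\ge Cn$ and
$$\|f_{n,j}\|_{C^k}\le C_ke^{Cn}\quad\text{for all }k,$$
where $C$ is independent of $k$.

**Lemma 2** *Let $G_{n,j}$, $f_{n,j}$ and $\tilde f_{n,j}$ be regular families and*
$$V_n(p)=\sum_{j=0}^nG_{n,j}\big(p,\tanh f_{n,j}(p),\tanh\tilde f_{n,j}(p)\big),\qquad p\in\mathcal D .$$
*Let $\delta>0$. For all large $n$, all $L\ge4$ and all $w\ge e^{\delta n}$, there is $v\in\mathcal N(L,w)$ with $\|v-V_n\|_{C^2(\mathcal D)}\le e^{-n}$.*

*Proof* Let $p_1=\tanh(\tau,x/n,\mu)$, $p_2=\tanh p_1$ and $p_3=\tanh p_2$, component-wise. These variables range over fixed boxes. Because of the support condition, a regular family can be written as a smooth function of $p_1$, or of $p_3$, in place of $p$, with bounds of the same form. Given $M$, Lemma 1 with large $k$ approximates each member up to $e^{-Mn}$ in $C^2$, using at most $e^{\delta n/2}$ neurons for large $n$.

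The layers are assigned as follows.

1. The first layer computes $p_1$.
2. The second computes $p_2$ and the neurons of the approximations of $f_{n,j}$ and $\tilde f_{n,j}$.
3. The third computes $p_3$ and the hyperbolic tangents of these approximations.
4. The fourth contains the neurons of the approximations of $G_{n,j}$.

The width is $O(ne^{\delta n/2})$. By the chain rule, the $C^2$ error is at most $Ce^{(C'-M)n}$, where $C'$ does not depend on $M$. We choose $M=C'+2$. Additional layers $y\mapsto h^{-1}\tanh(hy)$ change the result arbitrarily little in $C^2(\mathcal D)$ as $h\to0$, since a network and its derivatives are bounded. □

### 3.2 The structure of the basket price

The singularity of the price at maturity can be expressed by two neurons on each dyadic time scale. Let $\bar t=2A(T)$ and $\psi(y)=\log\big(\frac1{dK}\sum_ie^{y_i}\big)$.

**Lemma 3** *There are smooth functions $G_j$ on $\mathbb R^d\times\mathcal P\times[-1,1]^2$ with $|\partial^\alpha G_j|\le C_\alpha e^{|y|}$, uniformly in $j\ge0$, such that for $4^{-n}\bar t\le t\le\bar t$*
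$$U(t,y)=\sum_{j=0}^nG_j\big(y,\mu,\tanh(4^jt/\bar t),\tanh(2^j\psi(y))\big).$$

*Proof* We have $g=K(e^\psi-1)_+$ and $\psi(y+c\mathbf 1)=\psi(y)+c$. All derivatives of $\psi$ of positive order are bounded.

Choose $\lambda>0$ such that $\Sigma-\lambda^2\mathbf 1\mathbf 1^\top$ is positive definite on $\mathcal P$, and let $M$ be its square root. We may write $Z=MZ'+\lambda Z_0\mathbf 1$ with independent standard normal $Z'\in\mathbb R^d$ and $Z_0\in\mathbb R$. For $0\le s\le2\sqrt{\bar t}$,
$$\psi(y+s^2b+sMZ')=\psi(y)+s\chi,\qquad
\chi=\int_0^1\nabla\psi\big(y+hs(sb+MZ')\big)\cdot(sb+MZ')\,dh .$$
Here $|\chi|\le C(1+|Z'|)$, and each derivative of $\chi$ in $(s,y,\mu)$ is bounded by a polynomial in $|Z'|$.

Integrating over $Z_0$ with the Black-Scholes formula gives $U(s^2,y)=F(s,y,\mu,\psi(y)/s)$, where
$$F(s,y,\mu,q)=K\,\mathbb E\Big[e^{\psi(y)+s\chi+\lambda^2s^2/2}\,\Phi\Big(\frac{q+\chi}\lambda+\lambda s\Big)-\Phi\Big(\frac{q+\chi}\lambda\Big)\Big]$$
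and $\Phi$ is the normal distribution function. The derivatives of $\Phi$ decay faster than any exponential, and $Z'$ has all exponential moments. Therefore
$$|\partial^\alpha F|\le C_\alpha e^{|y|},\qquad|\partial^\alpha\partial_qF|\le C_{\alpha,k}\,e^{|y|-k|q|}\quad\text{for all }k.\tag{3}$$

Take $\kappa\in C_c^\infty((1/4,4))$ with $\sum_{j\in\mathbb Z}\kappa(4^jt)=1$ for $t>0$. With $\varsigma=\operatorname{artanh}\eta_1$, we set
$$G_j(y,\mu,\eta_1,\eta_2)=\kappa(\varsigma)\,F\Big(2^{-j}\sqrt{\bar t\varsigma},\;y,\;\mu,\;\frac{\operatorname{artanh}\eta_2}{\sqrt{\bar t\varsigma}}\Big),$$
extended by zero outside the support of $\kappa$. This gives the stated identity.

The $l$-th derivative of $\operatorname{artanh}$ is bounded by $C_le^{2l|\operatorname{artanh}\eta_2|}$. In the chain rule, such a factor, or a power of $\operatorname{artanh}\eta_2$, only occurs together with a $q$-derivative of $F$. By (3), all derivatives of $G_j$ satisfy the stated bounds. In particular, they extend continuously to $\eta_2=\pm1$. □

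### 3.3 Splitting of plane waves

The functions $e_\lambda(t,X)=e^{\lambda X+\lambda^2t/2}$, $\lambda\in\mathbb C$, solve the one-dimensional heat equation. We split a plane wave into two solutions. In a Gaussian weight, one is small initially and the other is small after a time $t_1$. The horizon enters through the condition $t_1>2s$.

**Lemma 4** *Let $0<2s<t_1$. There are $c,C>0$, a finite union $\mathcal C_+$ of smooth arcs in $\{2c\le|\omega|\le C\}$, and a function $\Psi$ holomorphic near $\mathcal C_+\cup\{|\omega|\le c\}$ with the following property. For $R\ge1$ and real $\xi$ with $|\xi|\le cR$, the function*
$$z_\xi(t,X)=\frac1{2\pi i}\int_{\mathcal C_+}e_{R\omega}(t,X)\,\frac{e^{R^2(\Psi(\omega)-\Psi(i\xi/R))}}{\omega-i\xi/R}\,d\omega\tag{4}$$
*satisfies, for all $X\in\mathbb R$ and $t\ge t_1$,*
$$|z_\xi(0,X)|+|z_\xi(t,X)-e_{i\xi}(t,X)|\le Ce^{-cR^2}e^{X^2/(4s)} .$$

*Proof* Choose $\alpha_0\in(0,\pi/2)$ such that $\epsilon=\frac12\big(\frac{t_1}4\sin\alpha_0-\frac s2\big)>0$, and then $\gamma\in(1,\pi/(2\alpha_0))$. For $Y>0$, let
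$$\Delta=\big\{\omega:\ \omega^2=\sin(\alpha_1+i\alpha_2),\ |\alpha_1|\le\alpha_0,\ |\alpha_2|\le Y\big\}.$$
The sine is conformal on the strip $|\alpha_1|<\pi/2$. Hence $\Delta$ is a compact neighbourhood of $0$ with piecewise smooth boundary, and
$$\Psi_0(\omega)=\epsilon\big(1-\cos(\gamma\arcsin\omega^2)\big)$$
is holomorphic near $\Delta$, with $\Psi_0(0)=0$. We claim that, for large $Y$,
$$\operatorname{Re}\Psi_0(\omega)+\frac s2|\omega|^2-\frac{t_1}4|\operatorname{Re}\omega^2|\le-\epsilon\qquad\text{on }\partial\Delta.\tag{5}$$
Indeed,
$$|\omega|^2\le\cosh\alpha_2,\qquad|\operatorname{Re}\omega^2|=|\sin\alpha_1|\cosh\alpha_2,\qquad\operatorname{Re}\Psi_0=\epsilon\big(1-\cos(\gamma\alpha_1)\cosh(\gamma\alpha_2)\big).$$
For $|\alpha_1|=\alpha_0$, the left side of (5) is at most $\epsilon-2\epsilon\cosh\alpha_2\le-\epsilon$. For $|\alpha_2|=Y$, it is at most $\epsilon-\epsilon\cos(\gamma\alpha_0)\cosh(\gamma Y)+\frac s2\cosh Y$, which tends to $-\infty$ because $\gamma>1$.

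Set $\Psi=\Psi_0-\big(\frac s2+\frac{t_1}4\big)\omega^2$. Choose $c\le\epsilon/2$ so small that the disc $|\omega|\le2c$ lies in the interior of $\Delta$ and $|\Psi|\le\epsilon/2$ on it. Let $\mathcal C_+$ be the part of $\partial\Delta$ where $\operatorname{Re}\omega^2\ge0$, and $\mathcal C_-$ the remaining part. By Cauchy's formula, $e_{i\xi}-z_\xi$ equals the integral (4) taken over $\mathcal C_-$.

We use
$$X\operatorname{Re}\lambda\le\frac{X^2}{4s}+s(\operatorname{Re}\lambda)^2=\frac{X^2}{4s}+\frac s2\big(|\lambda|^2+\operatorname{Re}\lambda^2\big).$$
It shows that on $\partial\Delta$ the integrand is bounded by
$$Ce^{X^2/(4s)}\exp\Big(R^2\Big[\operatorname{Re}\Psi_0+\frac s2|\omega|^2+\Big(\frac t2-\frac{t_1}4\Big)\operatorname{Re}\omega^2+\frac\epsilon2\Big]\Big).$$
By (5), the square bracket is at most $-\epsilon/2$ on $\mathcal C_+$ for $t=0$, and on $\mathcal C_-$ for $t\ge t_1$. □

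### 3.4 Approximation of the price and of a spurious solution

**Theorem 1** *Let $a\in C^\infty([0,T])$ be positive and $k\in\mathbb N$.*

*(a) For all large $w$ and all $L\ge4$, there is $v\in\mathcal N(L,w)$ with $\sup_{\mathcal D}|v|\le w$ and*
$$\mathcal J_a(v)+\sup_{\tau}\|v(\tau)-u(\tau)\|_\rho^2\le w^{-k}.$$

*(b) Let $\tau_*<\tau_1<T$. For all large $w$ and all $L\ge4$, there is $v\in\mathcal N(L,w)$ with $|v|\le w^{-k}$ for $\tau\ge\tau_1$ and*
$$\mathcal J_{\tilde a}(v)\le w^{-k}$$
*for every continuous $\tilde a$ with $\tilde a=a$ on $[0,\tau_1]$ and $\|\tilde a-a\|_\infty\le1$.*

*Proof* We begin with part (b). Fix $\tau_0\in(\tau_*,\tau_1)$, set $t_1=A(\tau_0)$, and choose $s$ with $2T_0<2s<t_1$. Let $n\in\mathbb N$ and $R=\sqrt n$.

*Step 1: a correction that cancels the price.* Let $g_R=g\,1_{\{|y|\le R\}}$ and $\hat g_R(\xi)=(2\pi)^{-d}\int g_Re^{-i\xi\cdot y}\,dy$. Then $|\hat g_R|\le Ce^{2R}$.

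We decompose $\xi\in\mathbb R^d$ as $\xi=\xi'+\xi_1\nu$ with $\xi_1=\nu^\top\Sigma\xi$, so that $\nu^\top\Sigma\xi'=0$. With $\hat y=y+tb$, define
$$S_n(t,y)=\operatorname{Re}\int_{|\xi|\le c_1R}\hat g_R(\xi)\,e^{i\xi'\cdot\hat y-t\xi'^\top\Sigma\xi'/2}\,z_{\xi_1}(t,\nu\cdot\hat y)\,d\xi ,$$
where $c_1>0$ is so small that Lemma 4 applies to $\xi_1$.

This is a superposition of the functions $e^{\lambda\cdot\hat y+t\lambda^\top\Sigma\lambda/2}$ with $\lambda=i\xi'+R\omega\nu$. Hence $\partial_tS_n=\Gamma S_n$. Differentiating under the integrals in $(t,y,\mu)$ only produces factors that are polynomial in $R$ and $|y|$. Thus
$$|\partial^\alpha S_n|\le C_\alpha e^{C'n+C'R|y|}\qquad(0\le t\le\bar t),\tag{6}$$
with $C'$ independent of $\alpha$.

Since $s>T_0$, assumption (S1) bounds $\|e^{(\nu\cdot x+m)^2/(4s)}\|_\rho$ uniformly for bounded shifts $m$. Lemma 4 therefore gives
$$\|S_n(0)\|_\rho\le Ce^{-cn}.\tag{7}$$

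For $\tau\ge\tau_0$ we have $t=A(\tau)\ge t_1$. We make three changes to $S_n$, each of which changes $\mathcal TS_n(\tau)$ by at most $Ce^{-cn}$ in $\|\cdot\|_\rho$.

- We replace $z_{\xi_1}$ by $e_{i\xi_1}$, using Lemma 4.
- We extend the integral to all $\xi$, using the factor $e^{-t\xi^\top\Sigma\xi/2}$. By Fourier inversion, the result is $\mathbb E\,g_R(\hat y+\sqrt tZ)$.
- We replace $g_R$ by $g$. By Jensen's inequality, the squared error is at most $C\sup_\mu\mathbb E\big[e^{2|X|}1_{\{|X|>R\}}\big]$, where $X=x+r\tau\mathbf 1+tb+\sqrt tZ$ and $x\sim\rho_\mu$. By (S1), $X$ has uniformly Gaussian tails.

It follows that
$$\|\mathcal T(U-S_n)(\tau)\|_\rho\le Ce^{-cn}\qquad(\tau\ge\tau_0).\tag{8}$$

*Step 2: cut-offs.* Let $U_n(t,y)=U(t+4^{-n}\bar t,y)$. As $g+|\nabla g|\le Ce^{|y|}$, we have
$$|U_n-U|\le C2^{-n}e^{|y|},\qquad|U_n|+|\nabla U_n|\le Ce^{|y|}.\tag{9}$$
The function $W_n=\mathcal T(U_n-S_n)$ solves $\mathcal R_aW_n=0$.

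Let $\beta(\tau)$ be smooth, with $\beta=1$ on $[0,\tau_0]$ and $\beta=0$ on $[\tau_1,T]$. Let $\zeta$ be a smooth cut-off with $\zeta=1$ for $|x|\le1$ and $\zeta=0$ for $|x|\ge2$. For a large constant $\Lambda$, we set
$$\zeta_n(x)=\zeta\big(x/(\Lambda R)\big),\qquad V_n=\beta\,\zeta_nW_n .$$
Since $V_n$ vanishes for $\tau\ge\tau_1$, every admissible $\tilde a$ satisfies
$$\mathcal R_{\tilde a}V_n=\mathcal R_aV_n=\beta'\zeta_nW_n+\beta\,[\mathcal R_a,\zeta_n]W_n .$$
The first term has norm at most $Ce^{-cn}$ by (8) and (9). The commutator is supported in $|x|\ge\Lambda R$. By (6) and (9) it is bounded there by $Ce^{C''n+C''R|x|}$, where $C''$ is independent of $\Lambda$. On this set,
$$n+R|x|\le(\Lambda^{-2}+\Lambda^{-1})|x|^2 .$$
For large $\Lambda$, (S1) thus bounds the norm of the commutator by $Ce^{-n}$. Finally,
$$V_n(0)-g=\zeta_n(U_n(0)-g)-\zeta_nS_n(0)-(1-\zeta_n)g .$$
By (7), (9) and (S1), we conclude that $\mathcal J_{\tilde a}(V_n)\le Ce^{-cn}$.

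*Step 3: the network.* By Lemma 3, $V_n$ has the form required in Lemma 2, with
$$f_{n,j}=\zeta_n(x/2)\,4^j\big(A(\tau)/\bar t+4^{-n}\big),\qquad\tilde f_{n,j}=\zeta_n(x/2)\,2^j\psi(x+r\tau\mathbf 1),$$
$$G_{n,j}=\beta\zeta_ne^{-r\tau}G_j(x+r\tau\mathbf 1,\mu,\eta_1,\eta_2).$$
The term $-\beta\zeta_n\mathcal TS_n$ is added to $G_{n,0}$. These families are regular by Lemma 3 and (6), since $R|x|\le4\Lambda n$ on their supports.

Given $\delta>0$, take $n=\lfloor\delta^{-1}\log w\rfloor$. For large $w$, Lemma 2 gives $v\in\mathcal N(L,w)$ with $|v|\le e^{-n}$ for $\tau\ge\tau_1$ and $\mathcal J_{\tilde a}(v)\le Ce^{-cn}$. As $c$ is independent of $\delta$, a small $\delta$ proves part (b).

*Part (a).* We repeat Steps 2 and 3 with $S_n=0$ and $\beta=1$. By (9) and (S1), $\|V_n(\tau)-u(\tau)\|_\rho\le Ce^{-cn}$. Moreover, $\sup|V_n|\le Ce^{2\Lambda\sqrt n}=o(w)$. □

Part (b) applies in particular to $a\equiv1$. Since $u>0$ for $\tau>0$, the error on an open set beyond the horizon cannot be bounded by any function of the loss that tends to zero with it.

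## 4 Application of the results to the deep parametric PDE method

### 4.1 Convergence before the horizon

**Theorem 2** *Let $a\in C^\infty([0,T])$ be positive, let $\tau_1\in(0,T]$ satisfy $A(\tau_1)<2T_0$, and let $B\subset\mathbb R^d$ be a ball. Every network $v$ satisfies*
$$\sup_{\tau\le\tau_1}\|v(\tau)-u(\tau)\|_{L^2(B\times\mathcal P)}\le C\,\mathcal J_a(v)^{1/2}.$$
*For a quasi-optimal sequence, the left side is $O(w^{-k})$ for every $k$.*

*Proof* Let $p_t$ be the density of $N(0,t\Sigma)$, and write $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. The solution operator from $\tau'$ to $\tau$ is
$$P_{\tau',\tau}f(x)=e^{-r(\tau-\tau')}(p_t*f)(x+m),$$
where $t=A(\tau)-A(\tau')$ and $m=r(\tau-\tau')\mathbf 1+tb$. A network has bounded derivatives, so Duhamel's formula holds:
$$v(\tau)-u(\tau)=P_{0,\tau}(v(0)-g)+\int_0^\tau P_{\tau',\tau}\mathcal R_av(\tau')\,d\tau'.\tag{10}$$

Choose $A(\tau_1)<t_2<2s<2T_0$. By (S2), for $x\in B$ and all $x'$,
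$$\rho_\mu(x')^{-1/2}\le Ce^{|x'|_\Sigma^2/(4s)}\le Ce^{|x+m-x'|_\Sigma^2/(2t_2)}.$$
Therefore $|P_{\tau',\tau}f(x)|\le C\big(k_t*(|f|\sqrt{\rho_\mu})\big)(x+m)$ on $B$, where $k_t=p_t\,e^{|\cdot|_\Sigma^2/(2t_2)}$. The norm $\|k_t\|_{L^1}=(1-t/t_2)^{-d/2}$ is bounded for $t\le A(\tau_1)$.

Young's inequality gives $\|P_{\tau',\tau}f\|_{L^2(B\times\mathcal P)}\le C\|f\|_\rho$, and (10) gives the estimate. The rate follows from Theorem 1(a) and (2). □

### 4.2 Factors that are hard to represent

Where its gamma does not vanish, a network implies the factor $Dv/\Gamma v$. We construct factors that no network of a given size can imply, except on a small set of times.

We call a continuous function $a$ *$(w,\delta)$-hard* on an interval $I\subset[0,T]$ if
$$\big|\{\tau\in I:\ |\mathcal R_av(\tau,x;\mu)|<\delta\,|\Gamma v(\tau,x;\mu)|\}\big|\le4T/w$$
for all $L\le w$, all $v\in\mathcal N(L,w)$ and all $(x,\mu)$. This property persists if $w$ or $\delta$ is decreased. If $a$ is $(w,\delta)$-hard and $\|a'-a\|_\infty\le\delta/2$, then $a'$ is $(w,\delta/2)$-hard.

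We use the following bound of Karpinski and Macintyre (1997), in the form of Anthony and Bartlett (1999, Theorem 8.14). If a family of sets has $N$ real parameters, and membership can be decided with at most $M$ arithmetic operations, exponentials and comparisons, then its VC dimension is $O(N^2M^2)$.

**Lemma 5** *There is $w_0$ such that the following holds for all $w\ge w_0$, all continuous $a$, all non-degenerate intervals $I\subset[0,T]$ and all $\delta>0$. There is a smooth $h\ge0$, supported in the interior of $I$, such that $a+h$ is $(w,\delta)$-hard on $I$ and*
$$\|h\|_\infty\le12w\delta,\qquad\|h^{(k)}\|_\infty\le C_kw\delta\,(w^{15}/|I|)^k .$$

*Proof* For fixed $L\le w$, consider the sets
$$\{(\tau,c)\in\mathbb R^2:\ |Dv-c\,\Gamma v|<\delta|\Gamma v|\}.\tag{11}$$
As parameters we take the weights and biases of $v$, together with $x$, $\mu$, $r$, $\Sigma$ and $\delta$. There are $O(w^3)$ of them. Propagating first and second derivatives through the layers decides membership in $O(w^3)$ operations. Hence the VC dimension is at most $Cw^{12}$.

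Split $I$ into $m=w^{14}$ equal cells. In cell $i$, let $0\le\varphi_i\le1$ be a smooth bump with support inside the cell and $\|\varphi_i^{(k)}\|_\infty\le C_k(mw/|I|)^k$. We choose it equal to one at the relative positions $y\in J=[1/w,1-1/w]$. Set
$$h=2\delta\sum_{i=1}^m\xi_i\varphi_i,$$
with $\xi_i$ independent and uniform on $\{1,\dots,6w\}$. The bounds on $h$ hold for every outcome.

Fix $y\in J$, and let $\tau_i$ be the point of cell $i$ at relative position $y$. Call $y$ *bad* if some $(L,v,x,\mu)$ satisfies $|\mathcal R_{a+h}v|<\delta|\Gamma v|$ at $m/w$ or more of the points $\tau_i$.

Consider the $6wm$ points $(\tau_i,a(\tau_i)+2\delta l)$ with $1\le l\le6w$. By Sauer's lemma, the sets (11), for all $L\le w$ together, cut out at most $w(6wm+1)^{Cw^{12}}$ subsets of these points. By the triangle inequality, each such subset contains at most one point above each $\tau_i$. The probability that a fixed subset contains $m/w$ of the random points $(\tau_i,a(\tau_i)+2\delta\xi_i)$ is thus at most
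$$\binom m{m/w}(6w)^{-m/w}\le(e/6)^{m/w}\le2^{-w^{13}}.$$
A union bound shows that $y$ is bad with probability at most $1/w$, once $w\ge w_0$.

For each outcome, the set of bad $y$ is relatively open in $J$. By Fubini's theorem, it has measure at most $1/w$ for some outcome, which we fix. For any $(L,v,x,\mu)$, the set in the definition of hardness then has measure at most $|I|(2/w+1/w+1/w)$. The three terms account for $y\notin J$, for bad $y$ and for the remaining $y$. □

### 4.3 Divergence beyond the horizon

The next lemma turns a statement about the gamma into a statement about the error.

**Lemma 6** *Let $\tau_*<T$. Let $v_n$ be networks with $\mathcal J_a(v_n)\to0$ and $\Gamma v_n\to0$ locally in measure on $(\tau_*,T)\times\Omega\times\mathcal P$.*

*(a) For every non-empty bounded open set $O\subset(\tau_*,T)\times\Omega$,*
$$\liminf_n\|v_n-u\|_{L^2(O\times\mathcal P)}>0 .$$

*(b) Let $x_0\in\Omega$, and assume $\phi(x_0)=0$ if $T_0=0$. For every bounded neighbourhood $O$ of $(\tau_*,x_0)$ in $[0,T]\times\Omega$,*
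$$\|v_n-u\|_{L^2(O\times\mathcal P)}\to\infty .$$

*Proof* *Part a.* Suppose that a subsequence converges weakly to $v$ in $L^2(O\times\mathcal P)$. For $O'\Subset O''\Subset O$, the interior estimate for parabolic equations gives
$$\|\Gamma v_n\|_{L^2(O'\times\mathcal P)}\le C\big(\|\mathcal R_av_n\|_{L^2(O''\times\mathcal P)}+\|v_n\|_{L^2(O''\times\mathcal P)}\big).$$
The right side is bounded by (S2). A sequence that is bounded in $L^2$ and tends to zero in measure tends to zero in $L^1$. Hence
$$\Gamma v=0\quad\text{in the sense of distributions on }O\times\mathcal P.\tag{12}$$
By (1), $v\ne u$. Thus no subsequence converges to $u$.

*Part b.* We may shrink $O$ to a small cylinder around $(\tau_*,x_0)$. Let $O_+=O\cap\{\tau>\tau_*\}$. If the claim fails, a subsequence has a weak limit $v$ in $L^2(O\times\mathcal P)$, and (12) holds on $O_+$.

Let $\varphi(\tau,x,\mu)$ be smooth, with support in $(\tau,x)$ compactly contained in $O$. We claim that
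$$\int_{O_+\times\mathcal P}v\,\mathcal R_a^*\varphi=\int_{\mathcal P}\int u(\tau_*)\varphi(\tau_*)\,dx\,d\mu ,\tag{13}$$
where the star denotes the formal adjoint. If $T_0=0$, this follows by integrating $\mathcal R_av_n\cdot\varphi$ by parts and using $\mathcal J_a(v_n)\to0$. If $T_0>0$, the same argument gives $\int_{O\times\mathcal P}v\,\mathcal R_a^*\varphi=0$. By Theorem 2, $v=u$ for $\tau<\tau_*$, and integrating by parts on that region yields (13).

Now take $\varphi=\Gamma^*\varphi_0$, with $\varphi_0\ge0$ and $\varphi_0(\tau_*,x_0)>0$. The operators $\Gamma^*$ and $\mathcal R_a^*$ commute, and $\Gamma$ differentiates only in $x$. By (12), the left side of (13) therefore vanishes. The right side equals $\int_{\mathcal P}\langle\Gamma u(\tau_*),\varphi_0(\tau_*)\rangle\,d\mu$. It is positive by (1) if $T_0>0$, and because $x_0$ lies in the support of $\Gamma g$ if $T_0=0$. This is a contradiction. □

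We can now prove that the horizon in Theorem 2 is sharp for minimisers. Let $\mathcal A$ be the set of positive $a\in C^\infty([0,T])$ with $A(T)>2T_0$. It is open in $C^\infty([0,T])$, and it contains $a\equiv1$ if $T>2T_0$.

**Theorem 3** *Let $a_0\in\mathcal A$ have horizon $\tau_*$. Every $C^\infty$-neighbourhood of $a_0$ contains an $a\in\mathcal A$ with $a=a_0$ on $[0,\tau_*]$ for which every quasi-optimal sequence $v_w$ has the following properties as $w\to\infty$.*

*(a) The gamma $\Gamma v_w$ tends to zero locally in measure on $(\tau_*,T)\times\Omega\times\mathcal P$.*

*(b) For every non-empty bounded open set $O\subset(\tau_*,T)\times\Omega$, we have $\liminf\|v_w-u\|_{L^2(O\times\mathcal P)}>0$.*

*(c) We have $\|v_w-u\|_{L^2(O\times\mathcal P)}\to\infty$ for every bounded neighbourhood $O$ of $(\tau_*,x_0)$ in $[0,T]\times\Omega$. Here $x_0$ is arbitrary if $T_0>0$, and is any at-the-money point of $\Omega$ if $T_0=0$.*

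*Moreover, for each $a$ in a residual subset of $\mathcal A$, there is a sequence of widths along which every quasi-optimal sequence satisfies (a)–(c).*

*Proof* *Step 1: the factor.* Let $w_l=2^{2^l}$ and $\tau_j=\tau_*+(T-\tau_*)/j$. We fix $j_0\ge3$ and choose integers $l_{j_0}<l_{j_0+1}<\cdots$ in Step 2. We say that $l$ belongs to *stage $j$* if $l_j\le l<l_{j+1}$. A width $w\in(w_{l-1},w_l]$ belongs to the same stage as $l$.

For $l$ in stage $j$, let $\delta_l=w_l^{-j}$. By Lemma 5, we recursively choose $h_l\ge0$, supported in $[\tau_j,T]$, such that $a_0+\sum_{l'\le l}h_{l'}$ is $(w_l,\delta_l)$-hard on $[\tau_j,T]$. We set
$$a=a_0+\sum_{l\ge l_{j_0}}h_l .$$
Since $\|h_l\|_{C^k}\le C_kw_l^{1+15k-j}$, the series converges in $C^\infty$. For large $j_0$ and $l_{j_0}$, its sum lies in the given neighbourhood and $\|a-a_0\|_\infty\le1$. It has the same horizon as $a_0$.

For $l$ in stage $j$, we also have
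$$\sum_{l'>l}\|h_{l'}\|_\infty\le24\,w_l^{2-2j}\le\delta_l/2 .$$
Thus $a$ is $(w_l,\delta_l/2)$-hard on $[\tau_j,T]$. As $w_l<w^2$ for $w\in(w_{l-1},w_l]$, it follows that
$$a\text{ is }(w,w^{-2j}/2)\text{-hard on }[\tau_j,T]\quad\text{for all }w\text{ in stage }j.\tag{14}$$

*Step 2: networks with a small loss.* We choose the $l_j$ successively, so large that two conditions hold.

1. For $w>w_{l_j-1}$, we have $e^{-w}\le w^{-2j^2}$, and Theorem 1(b) applies to $a_0$ with cut-off time $\tau_{j+1}$ and exponent $k=2j^2$. For $w$ in stage $j$ and $4\le L\le w$, we fix one such network $\tilde v_{L,w}$.
2. The finitely many networks of stage $j-2$, if there are any, satisfy
$$24\,w_{l_j}^{-1}\|\Gamma\tilde v_{L,w}\|_\infty\le w^{-(j-2)^2}.$$

Let $w$ be in stage $j$, and let $\tilde a=a_0+\sum_{l<l_{j+2}}h_l$. This function equals $a_0$ on $[0,\tau_{j+1}]$, and $\|a-\tilde a\|_\infty\le24\,w_{l_{j+2}}^{-1}$. Therefore
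$$\mathcal J_a(\tilde v_{L,w})^{1/2}\le\mathcal J_{\tilde a}(\tilde v_{L,w})^{1/2}+\|a-\tilde a\|_\infty\|\Gamma\tilde v_{L,w}\|_\infty\le2w^{-j^2}.$$
Together with (14), this shows that $a$ has the following two properties:
$$\mathcal E_a(L,w)+e^{-w}<6w^{-2j^2}\quad\text{for }4\le L\le w,\tag{15}$$
$$a\text{ is }(w,w^{-2j}/4)\text{-hard on }[\tau_*+2T/j,\,T].\tag{16}$$
The interval in (16) is understood to be empty if its left end exceeds $T$.

*Step 3: the gamma vanishes.* Suppose that (15) and (16) hold along a sequence of pairs with $w,j\to\infty$. By (16), for each $(x,\mu)$,
$$|\Gamma v_w|\le4w^{2j}|\mathcal R_av_w|$$
for all $\tau\in(\tau_*,T)$ outside a set of measure at most $4T/w+2T/j$. By (2) and (15),
$$w^{4j}\mathcal J_a(v_w)\le6\,w^{4j-2\vartheta j^2}\to0 .$$
With (S2), this proves (a). Lemma 6 then gives (b) and (c). For the factor from Step 1, every large $w$ belongs to a stage and $j\to\infty$ with $w$. Hence the conclusions hold for the full sequence.

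*Step 4: genericity.* Let $\mathcal G_i$ be the interior of the set of $a\in\mathcal A$ that satisfy (15) and (16), with their own horizon, for some $w,j\ge i$.

Each factor from Step 1 lies in every $\mathcal G_i$. Indeed, (15) is an open condition, because $\mathcal E_a$ is an infimum of functions that are continuous in $a$. Condition (16) holds in a neighbourhood by (14) and the continuity of the horizon.

These factors are dense in $\mathcal A$, so each $\mathcal G_i$ is open and dense. Step 3 applies to every element of $\bigcap_i\mathcal G_i$. □

For uniform sampling on a box that contains an at-the-money point, part (c) says that the $L^2$ error over the computational domain tends to infinity. This holds however large the box is. For one asset, (12) says that every local weak limit beyond the horizon is affine in the asset price.

### 4.4 The role of weight bounds

Glau and Wunderlich (2023) keep track of the size of the weights in their approximation theorem, although their minimisation is unconstrained. For $T_0>0$, a constraint of this kind changes the outcome.

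**Proposition 1** *Let $T_0>0$, let $a\in C^\infty([0,T])$ be positive and let $B$ be a ball. There are $c,C>0$ such that every network with $\mathcal J_a(v)\le1$ satisfies*
$$\sup_{\tau\le T}\|v(\tau)-u(\tau)\|_{L^2(B\times\mathcal P)}\le C\big(1+\sup_{\mathcal D}|v|\big)\mathcal J_a(v)^c .$$

*Proof* Let $f=v-u$ and $\zeta_R=\zeta(\cdot/R)$, where $R\ge R_0$ and $R_0$ is large compared with $B$. We have
$$\mathcal R_a(\zeta_Rf)=\zeta_R\mathcal R_av+\operatorname{div}(F_1f)+F_0f,$$
where $F_0$ and $F_1$ are uniformly bounded and supported in $R\le|x|\le2R$. We apply Duhamel's formula to $\zeta_Rf$.

By (S2), the initial value and the first term contribute at most $Ce^{C_1R^2}\mathcal J_a(v)^{1/2}$. Between $B$ and the annulus, the kernel of $P_{\tau',\tau}$ and its gradient are bounded by $Ce^{-cR^2}$. On the annulus, $|f|\le\sup|v|+Ce^{2R}$. After an integration by parts, the other terms thus contribute at most $C(1+\sup|v|)e^{-c'R^2}$.

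We choose $R$ with $e^{C_1R^2}=\mathcal J_a(v)^{-1/4}$. If this value is below $R_0$, the loss is bounded from below and the estimate is trivial. □

Suppose that $T_0>0$ and that the minimisation is restricted to networks with $\sup|v|\le w$. By Theorem 1(a) and Proposition 1, the method then converges locally, faster than any power of $w$, on all of $[0,T]$ and for every smooth positive $a$. Conversely, for $T_0>0$, the output weights of the sequences in Theorem 3 must grow faster than any power of $w$.

## 5 Conclusion

For basket calls, tanh networks with four hidden layers achieve every algebraic rate, including in the loss of the deep parametric PDE method. With unrestricted weights and no boundary term, this rate carries over to the minimisers for all smooth factors before the horizon $A(\tau_*)=2T_0$. Beyond the horizon it does not: for a dense set of factors, all quasi-optimal sequences diverge. No sharper approximation theorem can therefore give convergence in this class of models. Convergence is restored by sampling with $T_0>A(T)/2$ or, when $T_0>0$, by bounding the output of the network.

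Our results are asymptotic, and their constants depend on the dimension. They concern dense networks and the exactly integrated loss, and they make no claim about networks obtained by a finite training run. Whether minimisers also diverge beyond the horizon for an exactly constant factor remains open.
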